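# A Short Proof of the Linear Convergence of Asynchronous Distributed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Liao, Hong and Wang showed that the asynchronous distributed alternating direction method of multipliers (AD-ADMM) converges linearly under bounded delays. This paper gives a shorter, self-contained proof with the same parameter conditions and the same rate. A potential function decreases at every iteration, and its value is at most a constant times its decrease over the last $\tau$ iterations, where $\tau$ is the delay bound. The argument covers strongly convex and composite costs together. It also shows that the penalty parameter need not depend on $\tau$, and that the proximal parameter need only grow linearly in $\tau$.

## I. Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ F(x)\triangleq\sum_{i=1}^N f_i(x)+h(x), \tag{1}
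$$

in which worker $i$ holds a smooth convex cost $f_i$ and a master node holds a convex regularizer $h$. The distributed ADMM [3] solves (1) by alternating between the workers and the master. In its asynchronous version [1], [4], the master proceeds after hearing from only some of the workers.

Convergence of the AD-ADMM under bounded delays was proved in [1], and linear convergence in [2]. A textbook account appears in [5], which I cite from memory and have not compared line by line. References [6], [7] obtain linear rates for other asynchronous forms of the ADMM, but assume random updates. I know of no essentially different proof of the deterministic result in [2].

That proof imports a descent inequality and a lower bound from [1]. It adds lemmas on the consensus error, the Lagrangian gap and exponentially weighted delay sums. It then unrolls a recursion to iteration zero and estimates three weighted double sums, one for each of three delay indices. Composite costs take two more lemmas and Hoffman's bound.

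The proof given here uses two short lemmas, one delay index and no exponential weights. The main change is to measure the progress of a reporting worker by its distance to the master's *current* variable, rather than by the length of its own step. This is the quantity needed to bound the Lagrangian gap, so the whole argument fits in one window of $\tau$ iterations.

Several ingredients are borrowed. The augmented Lagrangian serves as a potential in [1], [2], [8]. Its reading as an upper model of the objective is explained by Themelis and Patrinos [9, Section 3]. Adding recent step lengths to a potential is standard in asynchronous analysis; see [10]. Combining descent with an error bound over a block of iterations goes back at least to Tseng [11], and appears for essentially cyclic methods in [12]. Treating both classes of costs through the Polyak–Łojasiewicz inequality follows [13].

**Synopsis:** Section II recalls the algorithm, Section III states the theorems, and Section IV derives them from the two lemmas. Section V concludes. The appendices prove the lemmas and discuss the initialization.

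## II. Asynchronous Distributed ADMM

Worker $i\in\mathcal V\triangleq\{1,\dots,N\}$ keeps a local variable $x_i$ and a multiplier $\lambda_i$. The master keeps a variable $z$, denoted $x_0$ in [2]. The augmented Lagrangian for the constraints $x_i=z$ is

$$
\mathcal L_\rho(x,z,\lambda)=h(z)+\sum_{i=1}^N\Big[f_i(x_i)+\lambda_i^T(x_i-z)+\frac\rho2\|x_i-z\|^2\Big]. \tag{2}
$$

Let $\mathcal A_k\subseteq\mathcal V$ be the set of workers that report at iteration $k\ge0$, and put $\mathcal A_{-1}=\mathcal V$. For every worker, let $\bar k_i\triangleq\max\{j<k: i\in\mathcal A_j\}$. Thus $z^{\bar k_i+1}$ is the last value sent to worker $i$ before iteration $k$. The workers $i\in\mathcal A_k$ update

$$
x_i^{k+1}=\arg\min_{u}\Big\{f_i(u)+u^T\lambda_i^k+\frac\rho2\|u-z^{\bar k_i+1}\|^2\Big\}, \tag{3}
$$

$$
\lambda_i^{k+1}=\lambda_i^k+\rho\,(x_i^{k+1}-z^{\bar k_i+1}). \tag{4}
$$

The other workers' variables stay unchanged. The master then computes

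$$
z^{k+1}=\arg\min_z\Big\{\mathcal L_\rho(x^{k+1},z,\lambda^{k+1})+\frac\gamma2\|z-z^k\|^2\Big\}. \tag{5}
$$

**Assumption 1** (Bounded delay). There is an integer $\tau\ge1$ such that every worker reports at least once in any $\tau$ consecutive iterations. In particular,

$$
k-\tau\le\bar k_i<k\qquad\text{for all } i\in\mathcal V,\ k\ge0. \tag{6}
$$

The algorithm starts from a common point with matching multipliers:

$$
x_i^0=z^0\in\operatorname{dom}h,\qquad \lambda_i^0=-\nabla f_i(z^0)\qquad(i\in\mathcal V). \tag{7}
$$

The theorems in [2] leave the initialization implicit. Appendix C shows that their bound is false if either the common point or the matching multipliers are dropped. It also shows that an arbitrary start gives the same rate with a different leading constant.

## III. Linear Convergence Rate Analysis

**Assumption 2.** Each $f_i$ is convex with an $L$-Lipschitz gradient, where $L>0$. The function $h$ is proper, closed and convex, and $F^\star\triangleq\inf F$ is finite.

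**Assumption 3.** Each $f_i$ is strongly convex with modulus $\sigma^2>0$.

**Assumption 4.** We have $h=0$ and $f_i(x)=g_i(A_ix)$, where each $g_i$ is strongly convex with modulus $\sigma^2>0$ and each $A_i$ is a nonzero matrix of any rank.

Progress is measured by the gap

$$
\Delta_k\triangleq\mathcal L_\rho(x^k,z^k,\lambda^k)-F^\star .
$$

The next two statements are Theorems 1 and 2 of [2]. They involve the constants

$$
\alpha\triangleq1+\frac{2+2^\tau(\tau-1)}{1+8N\sigma^2},\qquad
\beta\triangleq2(\tau-1)\Big[\frac{(1+\rho^2)S+S/N}{2}(2^{\tau-1}-1)+4^{\tau-1}-1\Big].
$$

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and let $S\in[1,N]$ satisfy $|\mathcal A_k|<S$ for all $k\ge0$. Suppose that*

$$
\rho\ge\max\Big\{\frac{1+L^2+\sqrt{(1+L^2)^2+8L^2\alpha}}{2},\ \sigma^2+\frac1{8N}\Big\}, \tag{8}
$$

$$
\gamma\ge\max\Big\{\beta-\frac{N\rho}2+1,\ 8N(\rho-\sigma^2)\Big\},\qquad
\delta\ge\max\Big\{1,\ \frac{\rho N+\gamma}{N\sigma^2}-1\Big\}. \tag{9}
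$$

*Then, for all $k\ge0$,*

$$
0\le\Delta_k\le\Big(1+\frac1{\delta\gamma}\Big)^{-k}\Delta_0. \tag{10}
$$

**Theorem 2.** *There is a constant $c>0$ such that Theorem 1 remains true with Assumption 4 in place of Assumption 3, and with (9) replaced by*

$$
\gamma\ge\max\Big\{\beta-\frac{N\rho}2+1,\ 8N\Big(\rho-\frac{\sigma^2}{c}\Big)+4N\sigma^2\Big\},\qquad
\delta\ge\max\Big\{1,\ \frac{\rho N+\gamma}{N\sigma^2/c}-1\Big\}.
$$

Both follow from a statement with simpler hypotheses. In place of Assumptions 3 and 4, it uses the Polyak–Łojasiewicz inequality: for some $\mu>0$,

$$
F(z)-F^\star\le\frac{\|s\|^2}{2\mu}\qquad\text{for all } z \text{ and all } s\in\partial F(z). \tag{11}
$$

**Theorem 3.** *Let Assumptions 1 and 2 and inequality (11) hold. Suppose that*

$$
\rho\ge\frac83L\qquad\text{and}\qquad\Gamma\triangleq\gamma+N\rho\ge2\tau N\rho. \tag{12}
$$

*Then, for all $k\ge0$,*

$$
0\le F(z^k)-F^\star\le\Delta_k\le\theta^{\lceil k/\tau\rceil}\Delta_0,
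\qquad \theta\triangleq1-\frac1{4\Gamma/\mu+5}. \tag{13}
$$

Condition (9) forces $\gamma$ to grow exponentially in $\tau$, whereas (12) allows $\rho=8L/3$ and $\gamma=(2\tau-1)N\rho$. Under Assumption 3, this choice reduces the gap by a factor $\varepsilon$ in $O(\tau^2(L/\sigma^2)\log(1/\varepsilon))$ iterations.

## IV. Proofs of Theorems

### A. Preliminaries and Key Lemmas

This subsection assumes the hypotheses of Theorem 3. We use Young's inequality, $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$ for $t>0$, and the Cauchy–Schwarz bound

$$
\|z^k-z^\ell\|^2\le(k-\ell)\sum_{j=\ell}^{k-1}\|z^{j+1}-z^j\|^2\qquad(0\le\ell\le k). \tag{14}
$$

We also use two textbook properties of a convex function $f$ with an $L$-Lipschitz gradient [14, Theorem 2.1.5]:

$$
0\le f(z)-f(u)-\nabla f(u)^T(z-u)\le\frac L2\|u-z\|^2, \tag{15}
$$

$$
\|\nabla f(u)-\nabla f(z)\|^2\le L\,(\nabla f(u)-\nabla f(z))^T(u-z). \tag{16}
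$$

The optimality condition of (3), together with (4) and (7), gives

$$
\lambda_i^k=-\nabla f_i(x_i^k)\qquad\text{for all } i\in\mathcal V,\ k\ge0. \tag{17}
$$

Substituting (17) into (2), we obtain for every $z$

$$
\mathcal L_\rho(x^k,z,\lambda^k)=F(z)+\sum_{i=1}^ND_i(z,x_i^k), \tag{18}
$$

where $D_i(z,u)\triangleq f_i(u)+\nabla f_i(u)^T(z-u)+\frac\rho2\|u-z\|^2-f_i(z)$. Since $L\le3\rho/8$, (15) yields

$$
\frac{5\rho}{16}\|u-z\|^2\le D_i(z,u)\le\frac\rho2\|u-z\|^2. \tag{19}
$$

The potential adds to $\Delta_k$ the steps of the master that each worker has not yet seen:

$$
V_k\triangleq\Delta_k+\rho(\tau-1)\sum_{i=1}^Np_i^k,\qquad
p_i^k\triangleq\sum_{j=\bar k_i+1}^{k-1}\|z^{j+1}-z^j\|^2 .
$$

By (18) and (19),

$$
0\le F(z^k)-F^\star\le\Delta_k\le V_k,\qquad V_0=\Delta_0. \tag{20}
$$

The first lemma says that the potential decreases.

**Lemma 1.** *For all $k\ge0$,*

$$
V_k-V_{k+1}\ge\frac\Gamma2\|z^{k+1}-z^k\|^2+\frac\rho6\sum_{i\in\mathcal A_k}\|x_i^{k+1}-z^k\|^2 .
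$$

**Proof:** See Appendix A. ∎

The second bounds the potential by its recent decrease.

**Lemma 2.** *For all $k\ge1$, with $k'\triangleq\max\{k-\tau,0\}$,*

$$
V_k\le4\Big(\frac\Gamma\mu+1\Big)(V_{k'}-V_k).
$$

**Proof:** See Appendix B. ∎

### B. Proof of Theorem 3

Lemma 2 rearranges to $V_k\le\theta V_{k'}$. Applying this $\lceil k/\tau\rceil$ times gives $V_k\le\theta^{\lceil k/\tau\rceil}V_0$. Now (13) follows from (20). ∎

### C. Proof of Theorem 1

It remains to compare constants. Put $m=\sigma^2$, so that $m\le L$. The function $F$ is strongly convex with modulus $\mu=Nm$. Minimizing both sides of $F(y)\ge F(z)+s^T(y-z)+\frac\mu2\|y-z\|^2$ over $y$ gives (11).

*The conditions (12) hold.* Since $\alpha\ge1$ and $1+L^2\ge2L$, (8) gives $\rho\ge1$ and $\rho\ge(1+\sqrt3)L\ge8L/3$. Hence

$$
\gamma\ge8N(\rho-m)\ge8N(\rho-L)\ge5N\rho. \tag{21}
$$

This proves $\Gamma\ge2\tau N\rho$ for $\tau\le3$. For $\tau\ge4$ we have $2^{\tau-1}-1\ge3\tau/2$. Also $S\tau\ge N$, because $\mathcal A_0,\dots,\mathcal A_{\tau-1}$ cover $\mathcal V$. Using $1+\rho^2\ge2\rho$, we get

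$$
\Gamma\ge\beta\ge2\rho S(\tau-1)(2^{\tau-1}-1)\ge3(\tau-1)N\rho\ge2\tau N\rho .
$$

*The bound (13) implies (10).* We first check that $\gamma\ge5\tau$. Some $\mathcal A_k$ with $k\ge0$ is nonempty, so $|\mathcal A_k|<S\le N$ forces $N\ge2$. Then (21) gives $\gamma\ge10$, which suffices for $\tau\le2$. For $\tau\ge3$, we have $2\gamma\ge\Gamma\ge\beta\ge30(\tau-1)\ge10\tau$.

Next, $\delta+1\ge\Gamma/\mu\ge6\rho/L\ge16$. Therefore

$$
4\Gamma/\mu+5\le4\delta+9\le5\delta\le\delta\gamma/\tau .
$$

By Bernoulli's inequality,

$$
\theta\le1-\frac{\tau}{\delta\gamma}\le\Big(1+\frac1{\delta\gamma}\Big)^{-\tau}. \tag{22}
$$

Substituting (22) into (13) proves (10). ∎

### D. Proof of Theorem 2

Let $\nu$ be the smallest positive eigenvalue of $H=\sum_iA_i^TA_i$, and take any $c\ge N/\nu$. The function $F(x)-\frac{\sigma^2}2x^THx$ is convex, and $F$ is invariant under translations by $\ker H=\bigcap_i\ker A_i$. Given $y$ and $z$, let $u$ be the orthogonal projection of $y-z$ onto the range of $H$. Then

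$$
F(y)=F(z+u)\ge F(z)+\nabla F(z)^Tu+\frac{\sigma^2\nu}2\|u\|^2\ge F(z)-\frac{\|\nabla F(z)\|^2}{2\sigma^2\nu}.
$$

So (11) holds with constant $\sigma^2\nu$. Comparing the first inequality with (15) for some $u\ne0$ also gives $\sigma^2\nu\le NL$.

Put $m=\sigma^2/c\le\sigma^2\nu/N$. Then $m\le L$, and (11) holds with $\mu=Nm$. The hypotheses give $\gamma\ge8N(\rho-m)$, $\Gamma\ge\beta$ and $\delta+1\ge\Gamma/\mu$. The two steps of Section IV-C therefore apply unchanged with this $m$. ∎

## V. Conclusions

The linear convergence theorems of [2] follow from one descent inequality and one error bound over a window of $\tau$ iterations. The argument uses strong convexity only through (11). It also shows that the exponential dependence of the parameter conditions on the delay is unnecessary. I have not tried to optimize the constants in Theorem 3.

## Appendix A: Proof of Lemma 1

Fix $i\in\mathcal A_k$, and write $u=x_i^k$, $u^+=x_i^{k+1}$, $w=z^{\bar k_i+1}$ and $z=z^k$. By (4) and (17),

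$$
\rho(u^+-z)+\nabla f_i(u^+)-\nabla f_i(z)=\rho(w-z)+\nabla f_i(u)-\nabla f_i(z).
$$

Since $\nabla f_i$ is monotone, the left side has norm at least $\rho\|u^+-z\|$. Since $L\le3\rho/8$, it follows that

$$
\|u^+-z\|\le\|w-z\|+\tfrac38\|u-z\| .
$$

Young's inequality with $t=1/2$ gives

$$
\tfrac23\|u^+-z\|^2\le\|w-z\|^2+\tfrac9{32}\|u-z\|^2 .
$$

Here $\frac23=\frac12+\frac16$ and $\frac9{32}\le\frac5{16}$. Moreover, $\|w-z\|^2\le(\tau-1)p_i^k$ by (6) and (14). Multiplying by $\rho$ and using (19), we obtain

$$
D_i(z^k,x_i^{k+1})+\frac\rho6\|x_i^{k+1}-z^k\|^2\le D_i(z^k,x_i^k)+\rho(\tau-1)p_i^k. \tag{A.1}
$$

The objective in (5) is $\gamma$-strongly convex. Its value at $z^k$ therefore exceeds its minimum by at least $\frac\gamma2\|z^{k+1}-z^k\|^2$. By (18), this says that

$$
\Delta_{k+1}+\gamma\|z^{k+1}-z^k\|^2\le\Delta_k+\sum_{i\in\mathcal A_k}\big[D_i(z^k,x_i^{k+1})-D_i(z^k,x_i^k)\big]. \tag{A.2}
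$$

Finally, $p_i^{k+1}=0$ for $i\in\mathcal A_k$, and $p_i^{k+1}=p_i^k+\|z^{k+1}-z^k\|^2$ otherwise. Hence

$$
\sum_{i=1}^Np_i^{k+1}\le\sum_{i=1}^Np_i^k-\sum_{i\in\mathcal A_k}p_i^k+N\|z^{k+1}-z^k\|^2. \tag{A.3}
$$

Adding (A.1) for all $i\in\mathcal A_k$, (A.2), and $\rho(\tau-1)$ times (A.3) gives

$$
V_k-V_{k+1}\ge\big(\gamma-(\tau-1)N\rho\big)\|z^{k+1}-z^k\|^2+\frac\rho6\sum_{i\in\mathcal A_k}\|x_i^{k+1}-z^k\|^2 .
$$

By (12), $\gamma-(\tau-1)N\rho=\Gamma-\tau N\rho\ge\Gamma/2$. ∎

## Appendix B: Proof of Lemma 2

Define

$$
P=\sum_{j=k'}^{k-1}\|z^{j+1}-z^j\|^2,\qquad
R=\sum_{j=k'}^{k-1}\sum_{i\in\mathcal A_j}\|x_i^{j+1}-z^j\|^2,\qquad
Q=\Gamma P+\rho\sum_{i=1}^N\|x_i^k-z^k\|^2 .
$$

We bound $V_k$ in terms of $Q$, and then $Q$ in terms of $V_{k'}-V_k$.

By (17), the optimality condition of the problem (5) that defines $z^k$ reads

$$
s\triangleq\gamma(z^{k-1}-z^k)+\sum_{i=1}^N\Big[\rho(x_i^k-z^k)-\big(\nabla f_i(x_i^k)-\nabla f_i(z^k)\big)\Big]\in\partial F(z^k).
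$$

The $i$th bracket has norm at most $\rho\|x_i^k-z^k\|$: expand its square and use (16) with $L\le2\rho$. The Cauchy–Schwarz inequality then gives

$$
\|s\|^2\le(\gamma+N\rho)\Big(\gamma\|z^k-z^{k-1}\|^2+\rho\sum_{i=1}^N\|x_i^k-z^k\|^2\Big)\le\Gamma Q .
$$

By (6) we have $p_i^k\le P$, and by (12) we have $\rho(\tau-1)N\le\Gamma/2$. So (18), (19) and (11) yield

$$
V_k\le F(z^k)-F^\star+\frac Q2\le\Big(\frac\Gamma\mu+1\Big)\frac Q2. \tag{A.4}
$$

Now fix a worker $i$ and let $j=\bar k_i$. If $j\ge0$, then $k'\le j<k$ and $x_i^k=x_i^{j+1}$. Young's inequality with $t=1/3$ and (14) give

$$
\|x_i^k-z^k\|^2\le\tfrac43\|x_i^{j+1}-z^j\|^2+4\tau P .
$$

If $j=-1$, then $k'=0$ and $x_i^k=z^0$ by (7), so $\|x_i^k-z^k\|^2\le\tau P$. Summing over $i$ and using $4\tau N\rho\le2\Gamma$, we get

$$
Q\le3\Gamma P+\frac43\rho R\le8\Big(\frac\Gamma2P+\frac\rho6R\Big)\le8\,(V_{k'}-V_k). \tag{A.5}
$$

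The last inequality is Lemma 1 summed over iterations $k',\dots,k-1$. Combining (A.4) and (A.5) proves the lemma. ∎

## Appendix C: The Role of the Initialization

Take $n=1$, $N=3$, $f_i(x)=x^2/2$ and $h=0$. Let the workers report one at a time in the order $1,2,3,1,\dots$, so that $\tau=3$ and $S=2$. Choose any $\rho,\gamma,\delta$ satisfying (8) and (9).

*A common point without matching multipliers.* Let $x_i^0=z^0=0$ and $\lambda^0=(1,0,0)$. Then $\Delta_0=0$. After one iteration, (17) holds and $x_1^1=-1/(1+\rho)\ne0=x_2^1$. By (18) and (19), $\Delta_1>0$, contrary to (10).

*Matching multipliers without a common point.* Let $z^0=0$, $(x_1^0,x_2^0,x_3^0)=(0,1,-1)$ and $\lambda_i^0=-\nabla f_i(x_i^0)$. The first iteration changes no variable. Hence $\Delta_1=\Delta_0=\rho-1>0$, again contrary to (10).

For a general problem and an arbitrary start, every worker reports during iterations $0,\dots,\tau-1$. So $V_\tau$ is finite, and for $k\ge\tau$ we have (17) and $\bar k_i\ge0$. The proofs above then give Lemma 1 for $k\ge\tau$ and Lemma 2 for $k\ge2\tau$. Thus $0\le\Delta_k\le\theta^{\lfloor k/\tau\rfloor-1}V_\tau$ for $k\ge\tau$. Under the conditions of Theorem 1 or 2, (22) turns this into

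$$
0\le\Delta_k\le\Big(1+\frac1{\delta\gamma}\Big)^{-(k-2\tau)}V_\tau\qquad(k\ge\tau).
$$
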